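# Horizontal mixed decomposition with separate masters: near-linear versus quadratic numbers of sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Meijboom's horizontal mixed decomposition, the prices for one group of common resources and the budgets for another come from two separate master problems. We show that this division of labour becomes expensive if both groups are priced, or both are budgeted.

Consider block-angular linear programs with two divisions, two groups of $m/2$ common resources and bounded shadow prices. The required accuracy is $\varepsilon\le m^{-C}$, for a constant $C$. Each master has unlimited computing power. It sees only the reports on its own resources and the total profit, the latter with $O(\log 1/\varepsilon)$ bits.

A price master and a budget master need $O(m\log 1/\varepsilon)$ planning sessions and no messages. Two price masters, or two budget masters, need $\Omega(m^2)$ sessions even if they exchange $\log 1/\varepsilon$ bits per session. This is tight up to a factor $\log 1/\varepsilon$. The quadratic bound holds for all deterministic procedures, and for all randomized procedures when the subproblems are solved to tolerance $\varepsilon^2$. For randomized procedures with exactly solved subproblems we prove $\Omega(m^{5/4})$.

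## 1. Introduction

A firm can coordinate its divisions by prices, by budgets, or by prices for some resources and budgets for others. The mixed approach is due to Obel (1978), and Meijboom (1985) gave a convergent algorithm for it. Whether mixing is actually better has been studied by simulation (Burton and Obel (1980)).

The known worst-case bounds for a single master show no difference. With $m$ resources and a fixed number of divisions, cutting-plane methods take $O(m\log(m/\varepsilon))$ sessions under any of the three regimes (Nemirovski and Yudin (1983), Jiang et al. (2020)).

Meijboom's algorithm, however, has two masters. One computes prices from the total profit and the excess supplies. The other computes budgets from the total profit and the marginal valuations. They meet only in the stopping test. We ask whether this separation depends on the two instruments being different, and we prove that it does.

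The table gives the results for two divisions, two equally large groups of resources and $\varepsilon=m^{-C}$, with $C$ a large constant. The total profit is announced with $O(\log m)$ bits. The lower bounds are for deterministic procedures, and Theorem 1 also covers randomized ones.

| Instruments | Messages per session | Sessions |
|---|---|---|
| prices and budgets | none | $O(m\log m)$ |
| prices and prices | $\Theta(\log m)$ bits | $\Omega(m^2)$ and $O(m^2\log m)$ |
| budgets and budgets | $\Theta(\log m)$ bits | $\Omega(m^2)$ and $O(m^2\log m)$ |

The lower bounds are the main contribution. They place no restriction on the form of the procedure.

The communication needed for convex optimization has been studied since Tsitsiklis and Luo (1987). Quadratic bounds are known when messages are the only link between the parties (Dagan et al. (2019), Vempala et al. (2020); see also Ghadiri et al. (2024)). These bounds do not carry over, because a session is itself a joint computation. For instance, one evaluation of $|\xi+\zeta|_\infty$ decides whether two privately known sets intersect. Chen et al. (2017) split the variables among the parties, as we do, but treat a restricted class of algorithms. The decoupled saddle-point method of Luo et al. (2026) exchanges whole vectors.

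Our hard firms hide one convex function behind a random linear system. Marsden et al. (2022) and Blanchard et al. (2023) used this device to bound memory. Here we arrange the system so that one master sees its coefficients while the other must satisfy it. The hidden functions come from Nemirovski (1994) and Braverman et al. (2020). The mixed algorithm combines level sets (Lemaréchal et al. (1995)), centres of gravity (compare Fomin and Gasnikov (2026)) and a search that recovers from wrong answers (Feige et al. (1994)).

We state the model and the theorems in section 2. The pure cases are reformulated in section 3 and bounded from below in section 4. The mixed algorithm (section 5) and the plan it produces (section 6) are followed by the economic interpretation (section 7).

## 2. Problem formulation

There are $n\ge2$ divisions and two groups of common resources, of sizes $p$ and $q$, with $m=p+q$. The problem is

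$$
\text{Maximize }\ \sum_j c_jx_j-\Big|\Big(\sum_jA_jx_j-a\Big)^+\Big|_1-\Big|\Big(\sum_jB_jx_j-b\Big)^+\Big|_1
\quad\text{s.t. } x_j\in X_j, \tag{2.1}
$$

where the $X_j$ are nonempty polytopes. Its value is denoted by OPT. This is Meijboom's problem with the added assumption that each common resource can be bought outside at price 1.

We choose units such that $A_jx_j\in[0,1]^p$, $B_jx_j\in[0,1]^q$ and $|c_jx_j|\le m$ on $X_j$. The supplies $a,b$ are known and have entries in $[0,1]$. Budgeted supplies are positive.

**Sessions.** Office 1 manages the first group of resources and office 2 the second. Each office uses one instrument throughout. A *price office* posts a price in $[0,1]$ for each of its resources. A *budget office* divides each of its supplies into nonnegative budgets for the divisions.

Each division then maximizes its profit, paying the posted prices and buying outside whatever exceeds its budgets. It answers with a plan $\hat x_j$ and with marginal valuations $\hat u_j$ of its budgets. Let $L$ be the sum of the divisional optima plus the value of the priced supplies. After the session:

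- a price office receives the excess supplies of its own resources;
- a budget office receives the marginal valuations of its own resources;
- both offices receive a figure $f$ for $L$, which is an integer multiple of $\delta$;
- each office may send $\mu\ge0$ bits to the other.

The figure $f$ must be rounded, since an exact real number could carry any message. The other reports are not rounded.

We distinguish two kinds of divisions. *Exact* divisions return optimal primal and dual solutions, with a fixed rule for ties, and $f$ is the multiple of $\delta$ nearest to $L$. *Approximate* divisions may return any primal and dual solutions with total duality gap at most $\delta$, and $|f-L|\le\delta$. Their choice may depend on earlier instructions.

A procedure *solves* the problem if it estimates OPT within $\varepsilon$ for every firm and every permitted behaviour of the divisions. A randomized procedure may use shared coins and must succeed with probability at least $2/3$. Computation is not charged.

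**The mixed case.** Office 1 posts $\pi\in\Pi=[0,1]^p$. Office 2 posts $y\in Y=\{y\mid y_j\ge0,\ \sum_jy_j=b\}$. Then $L(y,\pi)=\pi a+\sum_j\Phi_j(y_j,\pi)$, where

$$
\begin{aligned}
\Phi_j(y_j,\pi)&=\max_{x_j\in X_j}\ (c_j-\pi A_j)x_j-|(B_jx_j-y_j)^+|_1\\
&=\min_{u_j\in[0,1]^q}\ u_jy_j+\max_{x_j\in X_j}(c_j-\pi A_j-u_jB_j)x_j .
\end{aligned}\tag{2.2}
$$

The function $L$ is concave in $y$ and convex in $\pi$, with saddle value OPT. In the two *pure* cases, OPT is the minimum of $L$ over all prices or its maximum over all budgets.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n=2$, $m_0=\min(p,q)\ge C$ and $0<\delta\le\varepsilon\le m^{-C}$. Suppose that both offices use prices or both use budgets. Then a procedure that solves the problem in $T$ sessions satisfies*

$$
T\ \ge\ \frac{m_0^{\kappa}\,\log(1/\varepsilon)}{C\,(\mu+\log(1/\delta))},
$$

*where*

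*(a) $\kappa=2$ for deterministic procedures, even with exact divisions;*

*(b) $\kappa=2$ for randomized procedures with approximate divisions and $\delta\ge\varepsilon^2$;*

*(c) $\kappa=5/4$ for randomized procedures with exact divisions.*

*This remains true if office 1 is also told everything that office 2 sees.*

Proof: see sections 3 and 4.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\delta\le\varepsilon/800$. In the mixed case there is a deterministic procedure with $\mu=0$ that solves the problem in*

$$O\big((p+nq)\log(nm/\varepsilon)\big)$$

*sessions, even with approximate divisions. It also yields an $\varepsilon$-optimal plan.*

Proof: see sections 5 and 6 and Appendix C.

Parts (a) and (b) of Theorem 1 are nearly tight. Let $n=2$, $\mu\ge1$ and $\delta\le\varepsilon/800$. Two offices of the same kind can exchange their reports, rounded to within $\varepsilon/(10m)$, and both run the centre-of-gravity method on the rounded reports. That method needs $O(m\log(m/\varepsilon))$ cuts, so this takes

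$$O\big(m\log(m/\varepsilon)+m^2\log^2(m/\varepsilon)/\mu\big)$$

sessions.

## 3. Reformulation of the pure cases

Both pure cases contain general convex minimization on the cube $Q=[-1,1]^m$. Split the coordinates of $Q$ into two blocks, one for each office.

**Lemma 1.** *Let $F$ be a maximum of finitely many affine functions with slopes in $Q$, and let $0\le F\le3$ on $Q$. For each pure case there is a firm with two divisions, and with supplies independent of $F$, that has the following properties.*

*(i) Instructions correspond, block by block, to points $z\in Q$. We have $L=F(z)/4$ under prices and $L=m/2-F(z)/4$ under budgets.*

*(ii) Let $\varphi\le F$ on $Q$ be affine, with slope in $Q$ and $\varphi(z)\ge0$. Then there is an answer to $z$, with duality gap at most $(F(z)-\varphi(z))/4$, in which the report to each office is a fixed affine function of its own block of the slope of $\varphi$.*

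Proof: see Appendix A.

We call $\varphi$ itself the answer. For $f$ we take the multiple of $\delta$ nearest to $\varphi(z)/4$ or $m/2-\varphi(z)/4$, respectively. Thus $f$ has at most $1/\delta$ possible values.

The answer is exact if $\varphi(z)=F(z)$. It is permitted for approximate divisions if $F(z)-\varphi(z)\le2\delta$. A procedure that solves the problem estimates $\min F$ within $4\varepsilon$.

## 4. Lower bounds for the pure cases

### 4.1. The gate

Put $r=\lfloor m_0/2\rfloor$. We use $r$ coordinates $\xi$ of office 1 and $2r$ coordinates $(\zeta,\omega)$ of office 2, where $\xi,\zeta,\omega\in[-1,1]^r$. The other coordinates play no role.

Let $H$ be an $r\times r$ matrix with independent entries, uniform on $[-1/r,1/r]$. Define the *gate*

$$S(z)=\max\{|\xi-\zeta|_\infty,\ |H\xi-\omega|_\infty\}.$$

It has $4r$ affine pieces. The slopes that office 1 sees include the rows of $H$. Office 2 sees only signed unit vectors.

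Behind the gate we place a convex *core* $G(\zeta)$ with $0\le G\le\eta$, where $\eta$ is small. The gate vanishes at $(\zeta,\zeta,H\zeta)\in Q$, so

$$\min_Q\,\max\{S,G\}=\min G. \tag{4.1}$$

Call a session *open* if $S(z)\le\eta$, and *closed* otherwise. In a closed session the core is invisible. In an open session,

$$|H\zeta-\omega|_\infty\le2\eta, \tag{4.2}$$

because each row of $H$ has $\ell_1$-norm at most 1.

Fix $\gamma>0$. We maintain a subspace $U\subseteq\mathbb R^r$, initially $\{0\}$. An open session is *fresh* if the Euclidean distance from $\zeta$ to $U$ exceeds $\gamma$. In that case $U$ is enlarged to include $\zeta$ before the answer is given. Hence every open $\zeta$ lies within $\gamma$ of the current $U$.

A *core rule* produces an affine function $\psi(\zeta)$ in each open session. It may use only the points $\zeta$ of the open sessions so far, including the current one. The answer in an open session is whichever of $\psi$ and the gate pieces is largest at $z$. In a closed session it is the largest gate piece. Ties are broken in a fixed order, with the gate pieces first. We consider only rules whose answers have values in $[0,3]$ at $z$ and slopes in $Q$.

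**Lemma 2.** *Fix the coins of the offices and a core rule. Put $\beta=\mu+\log_2((8r+2)/\delta)$. The probability over $H$ that at least $k$ of the $T$ sessions are fresh is at most*

$$2^{\beta T}\,\big(2r^{3/2}\eta/\gamma\big)^{kr}.$$

*Proof.* For each session, record whether it is open, which of the $4r+1$ candidates is the answer, the figure $f$, and the message sent to office 2. There are at most $2^{\beta T}$ sequences of records.

By induction, the records determine all instructions of office 2, without reference to $H$. Indeed, its block of the slope of a gate piece is determined by the index of that piece. The slope of $\psi$ is determined by its own instructions in the open sessions.

So fix a sequence of records with at least $k$ fresh sessions. It determines the first $k$ fresh pairs $(\zeta^i,\omega^i)$. The Gram determinant of $\zeta^1,\dots,\zeta^k$ exceeds $\gamma^{2k}$. By the Cauchy–Binet formula, some $k\times k$ minor of $(\zeta^1,\dots,\zeta^k)$ has absolute value at least $(\gamma/\sqrt r)^k$.

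Consider one row of $H$, and condition on its entries outside the $k$ positions of that minor. The remaining entries have density $(r/2)^k$. By (4.2), they must lie in a set of volume at most $(4\eta)^k(\sqrt r/\gamma)^k$. This has probability at most $(2r^{3/2}\eta/\gamma)^k$. Multiply over the $r$ independent rows and sum over the sequences of records. ∎

In each part of Theorem 1 we shall choose $\eta,\gamma$ and $k=\Theta(r^{\kappa-1})$ such that

$$2r^{3/2}\eta/\gamma\le\varepsilon^{1/4}. \tag{4.3}$$

We then assume, for a contradiction, that

$$\beta T\le\tfrac14\,kr\log_2(1/\varepsilon)-7. \tag{4.4}$$

By Lemma 2, a $k$-th fresh session occurs with probability less than $0.01$. We stop the run if it does. Since $\beta=O(\mu+\log(1/\delta))$, refuting (4.4) proves the theorem.

### 4.2. Exact divisions: parts (a) and (c)

Take $\eta=100r\varepsilon$ and $\gamma=r^{-3/2}/10$. Then (4.3) holds when $C$ is large. For unit vectors $\nu_1,\dots,\nu_k$ and a number $\theta>0$, put

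$$\Gamma_J(\zeta)=\max_{j\le J}\,(\nu_j\zeta-3j\theta),\qquad
\Gamma^0=\Gamma_k,\qquad \Gamma^1=\max\{\Gamma_k,\,-(3k+2)\theta\}.$$

Our choices will satisfy $(3k+2)\theta\le\sqrt r$, so these functions are bounded by $2\sqrt r$ in absolute value on the cube. We turn each of them into a core by the transformation

$$\Gamma\mapsto\eta\,(\Gamma+2\sqrt r)/(4\sqrt r).$$

Applying Lemma 1 to $\max\{S,G\}$, the functions $\Gamma^0$ and $\Gamma^1$ give two firms. In both, ties are resolved by taking the first maximal piece.

The core rule is as follows. Let $J$ be one more than the number of fresh sessions so far, including the current one. Use the first maximal piece of $\Gamma_J$, transformed as above.

Suppose that the run has fewer than $k$ fresh sessions, and that

$$|\nu_j\zeta|\le\theta\quad\text{for all } j\ge J,\ \text{in every open session}. \tag{4.5}$$

In an open session we then have $\Gamma_J(\zeta)\ge-(3J+1)\theta$. The later pieces and the constant piece are at most $-(3J+2)\theta$. So all answers are the exact answers for *both* firms. Suppose also that

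$$\min\Gamma^1-\min\Gamma^0\ge1/(2\sqrt r). \tag{4.6}$$

By (4.1), the two values of $\min F$ then differ by at least $\eta/(8r)>8\varepsilon$. The estimate is therefore wrong for one of the two firms.

*Proof of (a).* Take $k=\lfloor r/2\rfloor$ and $\theta=\gamma$. Choose $\nu_1$ arbitrarily. Whenever $J$ increases, choose $\nu_J$ by a fixed rule, orthogonal to the current $U$ and to $\nu_1,\dots,\nu_{J-1}$. At the end, choose the unused vectors in the same way. There is room for this because $2k-2<r$.

This is a core rule, so some $H$ gives fewer than $k$ fresh sessions. Condition (4.5) holds by orthogonality. The point $-\sum_j\nu_j/\sqrt k$ lies in the cube and shows that $\min\Gamma^0\le-1/\sqrt r$. Also $\min\Gamma^1\ge-(3k+2)\gamma\ge-1/(2\sqrt r)$. Hence (4.6) holds and the procedure fails. ∎

*Proof of (c).* Take $k=\lfloor r^{1/4}/8\rfloor$ and $\theta=4\sqrt k$. Draw the $\nu_j$ in advance, independently and uniformly from $\{\pm r^{-1/2}\}^r$.

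Let $U_j$ be the span of the first $j-1$ fresh points, or of all fresh points if there are fewer. Under the core rule, $U_j$ is independent of $\nu_j$. The projection $V$ of $\sqrt r\,\nu_j$ onto $U_j$ satisfies $\mathbb E\,e^{sV}\le e^{|s|^2/2}$ for all $s\in U_j$. Averaging over Gaussian $s$ gives $\mathbb E\,e^{|V|^2/4}\le2^{k/2}$. Thus $|V|\le3\sqrt k$ except with probability $e^{-k}$.

In an open session with $J\le j$, the point $\zeta$ is within $\gamma$ of $U_j$ and has norm at most $\sqrt r$. So $|\nu_j\zeta|\le3\sqrt k+\gamma\le\theta$. This proves (4.5), except with probability $ke^{-k}$.

Next take $\zeta=-\operatorname{sign}(\sum_j\nu_j)$, coordinate by coordinate. A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/3}$. By symmetry, $\sqrt r\,\nu_j\zeta$ is a sum of $r$ independent terms in $[-1,1]$, each with mean at most $-1/\sqrt{3k}$. Hoeffding's inequality gives

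$$\min\Gamma^0\le-\tfrac13\sqrt{r/k}\le-21k^{3/2},$$

except with probability $ke^{-r/(40k)}$. Since $\min\Gamma^1\ge-20k^{3/2}$, this gives (4.6).

For large $r$, the procedure therefore fails on one of the two firms with probability at least $0.98$. The firms were drawn independently of its coins, so its two success probabilities add up to at least $4/3$. This is a contradiction. ∎

### 4.3. Approximate divisions: part (b)

Put $N=r+1$ and $k=\lfloor N/100\rfloor$. Let $Z$ be a standard Gaussian matrix with $N$ columns. It has either $N$ rows (the *regular* case) or $N-1$ rows (the *singular* case). Put $M=Z^{\mathsf T}Z$.

**Lemma 3.** *Let $N\ge200$. For any algorithm that adaptively requests at most $k$ products of $M$ with vectors, the distributions of its output in the two cases have total variation distance less than $0.1$.*

Proof: see Appendix B.

*Proof of (b).* Take

$$\tau=\frac1{100\sqrt N},\qquad \eta=10^{11}N^7\varepsilon,\qquad \gamma=\frac{\varepsilon}{\sqrt\eta},\qquad
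G(\zeta)=\frac{\eta\,|Z(\tau,\zeta)|^2}{100N^3}.$$

Condition (4.3) holds when $C$ is large. In each case, the relevant statements below hold together with probability at least $0.98$. We then call $Z$ *typical*.

- In both cases, $\|Z\|_F^2\le100N^2$, by Markov's inequality. Then $0\le G\le\eta$ on the cube, and $|\nabla G(\zeta)|\le2\eta\le1$ whenever $|\zeta|_2\le\sqrt r$.
- In the singular case, $\min G=0$. The kernel of $Z$ is spanned by a uniformly random unit vector, whose first coordinate has absolute value at least $\tau$ with probability at least $0.99$. A multiple of this vector then has the form $(\tau,\zeta)$ with $\zeta$ in the cube.
- In the regular case, $\min G\ge10\varepsilon$. The distance from each column of $Z$ to the span of the others is the absolute value of a standard normal variable. With probability at least $0.99$, all these distances are at least $1/(100N)$. The least singular value is then at least $1/(100N^{3/2})$, and $|(\tau,\zeta)|\ge\tau$ gives the claim.

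For typical $Z$, take the maximum of the gate pieces and sufficiently many tangent planes of $G$, and add $\delta$. This gives a function $F$ as in Lemma 1, with

$$\max\{S,G\}\le F\le\max\{S,G\}+\delta.$$

Thus $\min F\le\varepsilon$ in the singular case and $\min F\ge10\varepsilon$ in the regular case. A correct estimate identifies the case.

As core rule, let $\psi$ be the tangent plane of $G$ at the orthogonal projection $\zeta'$ of $\zeta$ onto the current $U$. Then $\psi\le G$ everywhere, and

$$G(\zeta)-\psi(\zeta)=\frac{\eta\,|Z(0,\zeta-\zeta')|^2}{100N^3}\le\eta\gamma^2=\varepsilon^2\le\delta.$$

Every answer is therefore within $2\delta$ of $F(z)$, and so is permitted.

The plane $\psi$ can be computed from $M(1,0)$ and the products $M(0,\zeta^i)$ at the fresh points. Hence an algorithm that draws $H$ and the coins itself can simulate both offices with at most $k$ products. It gives up at the $k$-th fresh session, or if an answer falls outside the permitted range. The latter does not happen for typical $Z$.

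By Lemma 2, applied for each typical $Z$, this algorithm identifies either case with probability at least $2/3-0.02-0.01>0.6$. This contradicts Lemma 3. ∎

Only the messages *to* office 2 were counted in these proofs. This establishes the last sentence of Theorem 1.

## 5. Solution strategy for the mixed case

Let $(y^k,\pi^k)$ be the instruction in session $k$. The reports are $f^k$, $\Delta^k=a-\sum_jA_j\hat x_j^k$ and $\hat u^k$. The two offices keep Meijboom's two approximations:

$$P(\pi)=\max_k\,[f^k+\Delta^k(\pi-\pi^k)],\qquad R(y)=\min_k\,[f^k+\hat u^k(y-y^k)].$$

Before the first session, $P=-\infty$ and $R=+\infty$. Inserting the answers into the two forms of (2.2) gives

$$P(\pi)\le\max_{y}L(y,\pi)+2\delta,\qquad R(y)\ge\min_{\pi}L(y,\pi)-2\delta. \tag{5.1}$$

In a *session at level $\lambda$*, the price office posts the centre of gravity of $\{\pi\in\Pi\mid P(\pi)<\lambda\}$. The budget office posts that of $\{y\in Y\mid R(y)>\lambda\}$. An office whose set is empty posts anything.

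If $f\ge\lambda$, the new constraint removes a half-space containing the posted point from the first set. If $f<\lambda$, the same happens to the second set. By the theorem of Grünbaum (1960), a closed half-space containing the centre of gravity of a convex body contains at least a fraction $1/e$ of its volume. So the set concerned keeps at most a fraction $1-1/e$. Both offices know which set this is, because both see $f$.

Put $d=\max\{p,(n-1)q\}$. A *test* of $\lambda$ consists of $900d$ sessions at level $\lambda$. Its verdict is *high* if $f\ge\lambda$ in at least half of them, and *low* otherwise.

A test is too short to be reliable. However, a clearly wrong verdict means that one office has learned a great deal, so such verdicts are rare. The following search tolerates them.

**Summary of algorithm:**

*Step 0.* Put $W=2nm$, $h_0=\varepsilon/20$ and $I=\lceil100\ln(2W/h_0)\rceil$. Set $\ell:=0$ and $h:=W$.

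*Step 1.* Record $\ell$. Test $\ell+h$ and then $\ell-h$.

*Step 2.* If the first verdict is high, set $(\ell,h):=(\ell+h,\,1.1h)$. Otherwise, if the second verdict is low, set $(\ell,h):=(\ell-h,\,1.1h)$. Otherwise, set $h:=\max\{h/2,h_0\}$.

*Step 3.* Return to step 1 until $I$ rounds have been completed. Let $\ell^*$ be a median of the recorded values.

*Step 4.* Put $K=\lceil3d\ln(2W/h_0)\rceil$. Hold $2K$ sessions at level $\ell^*-3h_0$, and $2K$ sessions at level $\ell^*+3h_0$.

The levels depend only on the figures $f$, so no messages are needed. The number of sessions is $O(d\log(W/\varepsilon))$. Appendix C shows that $|\ell^*-\mathrm{OPT}|\le2.2h_0$, and that at the end

$$v:=\min P\ge\mathrm{OPT}-6.2h_0,\qquad w:=\max R\le\mathrm{OPT}+6.2h_0. \tag{5.2}$$

By (5.1), $v-2\delta$ and $w+2\delta$ are a lower and an upper bound for OPT. They differ by less than $\varepsilon$.

## 6. Generation of globally feasible solutions

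Meijboom's weighting of the divisional proposals applies here too. By LP duality, the price office can compute convex weights $\alpha^k$ such that

$$\sum_k\alpha^k[f^k+\Delta^k(\pi-\pi^k)]\ge v\quad\text{for all }\pi\in\Pi.$$

Put $\bar x_j=\sum_k\alpha^k\hat x_j^k\in X_j$. For each $k$ and every $\pi$,

$$\pi a+\sum_j\big[(c_j-\pi A_j)\hat x_j^k-|(B_j\hat x_j^k-y_j^k)^+|_1\big]\ \ge\ f^k+\Delta^k(\pi-\pi^k)-2\delta .$$

Average these inequalities with the weights $\alpha^k$. Since $|(\cdot)^+|_1$ is sublinear and $\sum_jy_j^k=b$, we obtain

$$\sum_jc_j\bar x_j+\pi\Big(a-\sum_jA_j\bar x_j\Big)-\Big|\Big(\sum_jB_j\bar x_j-b\Big)^+\Big|_1\ \ge\ v-2\delta .$$

The minimum of the left side over $\pi\in\Pi$ is the objective value of $\bar x$ in (2.1). By (5.2), this is at least $\mathrm{OPT}-\varepsilon$. This completes the proof of Theorem 2.

## 7. Economic interpretation

Under mixed coordination the total profit assigns responsibility. A figure above the target tells the price office to revise its prices. A figure below the target tells the budget office to revise its budgets. Each can do so from its own reports.

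Two offices with the same instrument have no such rule. The gate describes a firm in which the useful information appears only when their instructions agree closely. The office that has to make them agree cannot tell from its own reports how to do so. It must receive the equivalent of order $m$ numbers for each of order $m$ independent trials.

This also limits any finer division of the planning staff.

**Corollary.** *Let the resources be divided among any number of offices, each with a fixed instrument. Each office sees $f$ and its own reports, and at most $\mu$ bits in total are sent per session. Let $t$ be the number of priced resources outside the largest price office, or of budgeted resources outside the largest budget office, whichever is greater. Then Theorem 1 holds with $m_0=\lfloor t/3\rfloor$, under the same assumptions.*

*Proof.* The offices of the relevant kind can be merged into two coalitions with at least $t/3$ resources each. If the largest office has at least a third of the resources of that kind, it forms one coalition. Otherwise, add offices to one coalition until it has a third.

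Build the firms of section 4 on these resources. The remaining resources are used by no division, and have zero supply if priced. Their offices receive constant reports and can join the first coalition. ∎

Let $\varepsilon\le m^{-C}$ and $\delta\le\varepsilon$ be inverse polynomial in $m$, and let $\mu$ be polylogarithmic. Up to logarithmic factors, a deterministic procedure with $m$ sessions then requires $t=O(\sqrt m)$. Apart from those few resources, there can be only one price office and one budget office. That is the arrangement in Meijboom's algorithm.

## 8. Conclusion

With a fixed number of divisions, a master problem can be split into a price part and a budget part at no cost in the order of the cutting-plane bound. At inverse polynomial accuracy and with short messages, a split into two equal parts of the same kind costs a factor of nearly $m$. This gives a worst-case reason to use both instruments at once.

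Our bounds count sessions and message bits, not arithmetic. They assume that each office keeps its instrument. For randomized procedures with exact divisions we have proved only the exponent $5/4$, and we do not know whether the exponent 2 holds there as well.

## Appendix A. Proof of lemma 1

Write $\mathbf 1$ for the vector of ones.

*Prices.* The supplies are $\mathbf 1/2$, and division 2 is idle. The plans of division 1 are the pairs $(\alpha,s)$ with

$$s\in Q,\qquad \alpha\ge-m,\qquad \alpha+sz\le F(z)\ \text{ for all } z\in Q.$$

They form a polytope, because $F$ is polyhedral. Plan $(\alpha,s)$ uses $(\mathbf 1-s)/2$ and earns $(\alpha-s\mathbf 1)/4$.

At prices $\pi=(\mathbf 1+z)/2$, its net profit plus the value of the supplies is $(\alpha+sz)/4$. The excess supply is $s/2$. Every $\varphi$ as in (ii) is a plan, since $\varphi(z)\ge0$ implies $\alpha\ge-m$. This includes a piece of $F$ that is maximal at $z$. Both claims follow.

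*Budgets.* The supplies are $\mathbf 1$. Division 2 may use any $x\in[0,1]^m$ and earns $\mathbf 1x/2$. Division 1 chooses $(x,t)$ with $x\in[0,1]^m$ and $F(2x-\mathbf 1)\le t\le3$. It uses $x$ and earns $\mathbf 1x/2-t/4$.

The best profit of each division, as a function of $x$, is concave with slopes in $[0,1]^m$. So it is optimal to use exactly the budget. With $z=2y_1-\mathbf 1$, this gives $L=m/2-F(z)/4$.

Let $\varphi$ have slope $s$. Take $\hat u_1=(\mathbf 1-s)/2$ and $\hat u_2=\mathbf 1/2$. The latter is dual optimal. Since $\varphi\le F$, the dual objective of division 1 is at most $\mathbf 1y_1/2-\varphi(z)/4$. Its optimal primal value is $\mathbf 1y_1/2-F(z)/4$. This proves (ii). ∎

## Appendix B. Proof of lemma 3

The first step is the Wishart decomposition used by Braverman et al. (2020). Fix the coins of the algorithm. We may assume that it makes exactly $k$ requests and that the requested vectors are orthonormal.

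Let $Z$ have $N'$ rows. Use an orthonormal basis that starts with the first request, and write $Z=(a_1,Z')$. Put $d_1=|a_1|$ and $g_1=Z'^{\mathsf T}a_1/d_1$. Then

$$M=\binom{d_1}{g_1}\binom{d_1}{g_1}^{\mathsf T}+\begin{pmatrix}0&0\\0&M'\end{pmatrix}.$$

By rotation invariance, $d_1$, $g_1$ and $M'$ are independent. Here $d_1^2$ is chi-square with $N'$ degrees of freedom and $g_1$ is standard Gaussian. The matrix $M'$ is distributed like $M$, with one row and one column removed from $Z$.

The first answer is equivalent to $(d_1,g_1)$, and the later requests are in effect requests to $M'$. By induction, all answers are a fixed function of independent variables $d_j,g_j$, $j\le k$. Only the laws of the $d_j$ depend on the case. With $n_j=N-j+1$, the variable $d_j^2$ has $n_j$ degrees of freedom in the regular case and $n_j-1$ in the singular case.

The likelihood ratio of the singular to the regular case is therefore $\prod_jd_j^{-1}/\mathbb E\,d_j^{-1}$, with expectations taken in the regular case. We have $\mathbb E\,d_j^{-2}=1/(n_j-2)$, and Jensen's inequality gives $\mathbb E\,d_j^{-1}\ge n_j^{-1/2}$. So the second moment of the ratio is at most

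$$\prod_{j=1}^k\frac{n_j}{n_j-2}=\frac{N(N-1)}{(N-k)(N-k-1)}\le1.03 .$$

By the Cauchy–Schwarz inequality, the total variation distance is at most $\tfrac12\sqrt{0.03}<0.1$. ∎

## Appendix C. A convergence proof for the algorithm of section 5

The normalization in section 2 gives $|\mathrm{OPT}|\le W$. It also shows that $P$, $R$, $\max_yL$ and $\min_\pi L$ each vary by at most $W$ over their domains. Note that $2\delta\le h_0/20$.

**Radii.** The *radius* of a convex subset of $\Pi$ or $Y$ is its fraction of the total volume, raised to the power one over the dimension. For $s>0$, let $\rho_+(s)$ be the radius of $\{P<\mathrm{OPT}+2\delta+s\}$. Let $\rho_-(s)$ be the radius of $\{R>\mathrm{OPT}-2\delta-s\}$.

Neither radius increases during the procedure. Shrinking towards an optimal price vector or an optimal budget, and using (5.1), gives

$$\min\{1,s/W\}\le\rho_\pm(s)\le\rho_\pm(t)\le(t/s)\,\rho_\pm(s)\qquad(0<s\le t). \tag{C1}$$

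A high verdict at $\lambda$ multiplies the radius of $\{P<\lambda\}$ by at most $(1-1/e)^{450}\le e^{-206}$. A low verdict does the same for $\{R>\lambda\}$.

**False rounds are rare.** Call a verdict at $\lambda$ *false* if it is high and $\lambda\ge\mathrm{OPT}+h/10$, or if it is low and $\lambda\le\mathrm{OPT}-h/10$. A round is false if one of its verdicts is false, and *true* otherwise. Put $E=|\mathrm{OPT}-\ell|$ and $D=h+E$.

Suppose that a high verdict at $\lambda=\ell\pm h$ is false, and put $s=\lambda-\mathrm{OPT}-2\delta$. Then $s\le D$. Also

$$D\le2h+(\lambda-\mathrm{OPT})\le21(\lambda-\mathrm{OPT})\le42s.$$

By (C1), the test multiplies $\rho_+(D)$ by at most $42e^{-206}\le e^{-200}$. A false low verdict has the same effect on $\rho_-(D)$.

Step 2 multiplies $D$ by at most $2.1$. By (C1), it multiplies $\rho_+(D)\rho_-(D)$ by at most $2.1^2$. This product always lies between $(h_0/W)^2$ and 1. Hence the number $I_f$ of false rounds satisfies

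$$200I_f\le2I\ln2.1+2\ln(W/h_0)\le2I,$$

so that $I_f\le I/100$.

**True rounds make progress.** Put $\Lambda=h+E^2/(4h)$ and $t=E/h$. Initially $\Lambda\le2W$, and always $\Lambda\ge h_0$. No round more than doubles $\Lambda$. This is clear when $h$ is reduced. When $\ell$ moves, it follows from $1.1+(t+1)^2/4.4\le2(1+t^2/4)$.

In a true round that moves $\ell$, we have $t\ge0.9$ and the move is towards OPT. The new value of $\Lambda$, divided by the old $h$, is

$$1.1+(t-1)^2/4.4\ \le\ 1.1+(t^2-0.8)/4.4\ \le\ 0.92\,(1+t^2/4).$$

In a true round that does not move $\ell$, we have $t\le1.1$. If $h$ is halved, the same quotient is

$$\tfrac12+\tfrac12t^2\le0.92\,(1+t^2/4).$$

The remaining true rounds have $h<2h_0$, and we call them *settled*. In a settled round $E\le2.2h_0$. Moreover $\Lambda$ does not increase, since it is convex in $h$ and the new $h$ lies between $h/2$ and $h$.

Each true round that is not settled thus multiplies $\Lambda$ by at most $0.92$. The number of such rounds is at most

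$$12\,\big(\ln(2W/h_0)+I_f\ln2\big)\le0.21\,I.$$

So more than half of all rounds are settled, and $|\ell^*-\mathrm{OPT}|\le2.2h_0$.

**The final bounds.** Consider step 4 at level $\lambda=\ell^*-3h_0$. Here $\mathrm{OPT}-2\delta-\lambda\ge h_0/2$. By (C1), the radius of $\{R>\lambda\}$ is always at least $h_0/(2W)$.

Any $K$ cuts would bring a radius below $h_0/(2W)$. Hence fewer than $K$ of the $2K$ sessions have $f<\lambda$. At least $K$ have $f\ge\lambda$, so $\{P<\lambda\}$ ends with radius below $h_0/(2W)$.

If $\min P<\lambda-h_0$, then shrinking $\Pi$ towards a minimizer of $P$ would give this set a radius of at least $h_0/W$. Therefore

$$v\ge\lambda-h_0\ge\mathrm{OPT}-6.2h_0.$$

The argument for $w$ at level $\ell^*+3h_0$ is symmetric. This proves (5.2). ∎
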